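\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\mnrm}[1]{\|#1\|_M}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rg}{\operatorname{relgap}}
\newcommand{\Store}{\operatorname{Store}}
\newcommand{\Project}{\operatorname{Project}}
\newcommand{\Purge}{\operatorname{Purge}}

\title{Computing accurate singular values and singular vectors\\
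of graded matrices using bidiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobi algorithms compute the singular values of a graded matrix to high
relative accuracy, and its singular vectors with errors governed by relative
gaps. The standard methods that begin with a reduction to bidiagonal form do
not. We prove that the reduction can be carried out without this loss. Let
$A=XDY^T\in\R^{m\times n}$ have rank $n$, where $D$ is diagonal and the given
factors $X$ and $Y$ have condition numbers at most $\kappa$. Our algorithm uses
$O(mn^2)$ operations, all at the working precision $u$, and returns a bidiagonal
matrix $\wh B$ such that $U\wh BV^T=(I+E_L)A(I+E_R)$, where $U$ and $V$ have
orthonormal columns and $\nrm{E_L}_2,\nrm{E_R}_2\le p(m,n)u\kappa$ for a
polynomial $p$. We assume that $p(m,n)u\kappa^2\le1$ and that there is no
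overflow or underflow, but we place no other restriction on the range of $D$.
Bounds of Jacobi type follow for the singular values and vectors obtained from
$\wh B$, also after mixed-precision preconditioning, and for the eigenpairs of
positive definite matrices that are well conditioned after diagonal scaling. An
example shows that, in the standard rounding error model, pivoted QR
factorization followed by Householder bidiagonalization of the triangular factor
admits no such bound.
\end{abstract}

\section{Introduction}
The one-sided Jacobi algorithm and the methods based on reduction to bidiagonal
form~\cite{goka65} are the two classical ways of computing a singular value
decomposition (SVD). Demmel and Veseli\'c~\cite{deve92} showed that the former
can be far more accurate on graded matrices, and that the two-sided Jacobi
algorithm has the same advantage over tridiagonalization for positive definite
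eigenproblems. Jacobi iterations have since formed the last stage of the accurate
SVD algorithms for general graded matrices~\cite{drve08}, for matrices with a
rank-revealing decomposition~\cite{dges99}, and in mixed
precision~\cite{cms26,htwz25,ztw26a}. A survey is given in~\cite{drma20}.

To describe the difference, let $A\in\R^{m\times n}$ have full column rank,
singular values $\sigma_1(A)\ge\dots\ge\sigma_n(A)$, and right singular vectors
$v_k(A)$. Write $\kappa_2^D(A)$ for the $2$-norm condition number of $A$ with its
columns scaled to unit norm, and put
\[
 \rg(A,k)=\min\Big\{1,\ \min_{j\ne k}
 \frac{|\sigma_j(A)-\sigma_k(A)|}{\sigma_k(A)}\Big\}.
\]
The error bounds for the one-sided Jacobi algorithm at precision $u$ have the
form
\begin{equation}\label{eq.jacobi}
 \frac{|\wh\sigma_k-\sigma_k(A)|}{\sigma_k(A)}\le p\,u\,\kappa_2^D(A),\qquad
 \sin\angle\big(v_k(A),\wh v_k\big)\le\frac{p\,u\,\kappa_2^D(A)}{\rg(A,k)},
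\end{equation}
where $p$ depends on the dimensions and on the course of the iteration. Zhou,
Tisseur and Webb~\cite{ztw26b} recently proved the second bound for a
mixed-precision algorithm, with $\kappa_2^D(A)$ replaced by the scaled condition
number of a preconditioned matrix. They contrast it with the bounds for
bidiagonalization-based methods, which contain absolute gaps, and their
experiments show the resulting difference in accuracy.

It is the reduction that causes the loss. Once a matrix is bidiagonal, its
singular values can be computed to high relative
accuracy~\cite{deka90,fepa94}, and its singular vectors with errors governed by
relative gaps~\cite{ddlt91}. There have therefore been several attempts to
improve the reduction. The closest to ours is that of Barlow~\cite{barl02}, who
combined pivoted QR factorization with a Givens-based reduction. He obtained a
columnwise backward error bound that depends on the growth of the trailing
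submatrices during the reduction. Drma\v c~\cite{drma17} showed experimentally
that pivoted QR factorization followed by the standard reduction can reach the
accuracy of the Jacobi algorithm. The analyses of one-sided
bidiagonalization~\cite{bbd05} and of Lanczos bidiagonalization with
reorthogonalization~\cite{ltz22} give normwise bounds. Provably accurate
reductions exist for special classes, such as products of nonnegative bidiagonal
matrices, where subtractions can be avoided~\cite{huxu25,koev05}. We know of no
earlier reduction that has been proved to give~\eqref{eq.jacobi} for general
graded matrices.

Our main contribution, Theorem~\ref{thm.main}, is such a reduction. It applies to
$A=XDY^T$ with $D$ diagonal and $X$ and $Y$ of condition number at most $\kappa$,
provided that $u\kappa^2$ is below the reciprocal of a polynomial in the
dimensions. The backward error is multiplicative and proportional to $u\kappa$.
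Neither it nor the $O(mn^2)$ operation count depends on $D$. The algorithm is
deterministic, uses only the working precision, and in exact arithmetic performs
a Golub--Kahan bidiagonalization. Under the same kind of hypothesis we
deduce~\eqref{eq.jacobi}, its counterpart for positive definite eigenproblems,
and the mixed-precision bound of~\cite{ztw26b}, with the Jacobi iteration
replaced by our reduction and the SVD of a bidiagonal matrix.

The idea is to perform Gaussian elimination on the bidiagonal matrix while that
matrix is still being computed, and to generate each new Golub--Kahan vector from
the current Schur complement. Large entries are then removed before they can
cause cancellation. The pivot rule is rook pivoting~\cite{nepo92} with $2\times2$
pivots on a tridiagonal matrix (cf.~\cite{bunc74}), and a similar rule is used to
decimate random spin chains~\cite{mdh79}. We also use Householder
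orthogonalization of Krylov vectors~\cite{walk88} and repeated
reorthogonalization~\cite{dgks76}.

This work is theoretical. We report no experiments, we have not tried to minimize
the polynomials in the bounds, and the constant in the operation count is larger
than for Householder bidiagonalization. For the SVD our hypothesis involves
$u\kappa^2$, whereas the Jacobi algorithm needs only $u\kappa$ to be small. For
positive definite eigenproblems the two hypotheses have the same form.

Section~\ref{sec.reduction} presents the reduction and bounds its backward error.
Section~\ref{sec.vectors} derives the bounds for singular triplets and
eigenpairs. Section~\ref{sec.example} gives the example for Householder
bidiagonalization, and section~\ref{sec.conclusion} concludes.

\section{Accuracy of the bidiagonal reduction}\label{sec.reduction}
We prove in Theorem~\ref{thm.main} that Algorithm~\ref{alg.main} has a small
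multiplicative backward error. Throughout, $A=XDY^T$ with $X\in\R^{m\times n}$,
$Y\in\R^{n\times n}$, $D=\diag(d_i)$ and $m\ge n\ge2$. We write $\nrm{\cdot}$ for
the $2$-norm and $e_i$ for the $i$th coordinate vector.

\subsection{The reduction and assumptions}
We first move the signs of $D$ into $X$ and reorder so that
$d_1\ge\dots\ge d_n>0$. We then replace $X$ and $Y$ by the triangular factors of
their Householder QR factorizations, and multiply the three factors by scalars so
that $X$ and $Y$ have Frobenius norm about $1/2$. The orthogonal factors are
applied to the output at the end. Until then, $X$ and $Y$ are $n\times n$ upper
triangular matrices of norm at most $1$. With $N=2n$, define the $N\times N$
matrices
\[
 M=\begin{bmatrix}0&A^T\\A&0\end{bmatrix}=W\Delta W^T,\qquad
 W=\begin{bmatrix}Y&0\\0&X\end{bmatrix},\qquad
 \Delta=\begin{bmatrix}0&D\\D&0\end{bmatrix},
\]
and the norm $\mnrm{x}=\nrm{Mx}$. Every vector that the algorithm handles lies on
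one \emph{side} of $\R^N=\R^n\oplus\R^n$, meaning in one of the two summands, and
its entries are numbered $1,\dots,n$. Multiplication by $M$ exchanges the sides.

A \emph{stored vector} is a vector $x=W^{-T}\wt x$ represented by a floating
point array $\wt x$. The operation $\Store(q)$ computes the array $W^Tq$. Linear
combinations of stored vectors are formed on their arrays, and we compute
$Mx=W(\Delta\wt x)$ and $x^TMy=\wt x^T\Delta\wt y$.

Bidiagonalizing $A$ amounts to finding an orthogonal $Q=[q_1,\dots,q_N]$, with
columns on alternate sides, such that $T=Q^TMQ$ is tridiagonal with zero
diagonal. We view $T$ as a path on the indices $1,\dots,N$ with edge weights
$t_k=T_{k,k+1}$. If $l,a,b,r$ are consecutive on a path with weights
$w,\pi,\rho$, then Gaussian elimination of the pair $(a,b)$ leaves a path in
which $l$ and $r$ are joined with weight $-w\rho/\pi$. Algorithm~\ref{alg.main}
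eliminates, or \emph{retires}, a pair as soon as $\pi$ dominates both $w$ and
$|\rho|$. The indices not yet retired are kept on a stack, and $w_j$ is the weight
joining $j$ to the index above it. These weights never decrease from the bottom
of the stack to the top.

Each index $i$ carries a stored vector $f_i$, obtained by making $q_i$ orthogonal
to the retired vectors with respect to the form $x^TMy$. This is the task of
$\Purge$ (Algorithm~\ref{alg.purge}). In it, $\Project$ applies twice the map
\begin{equation}\label{eq.pass}
 x\longmapsto x-\sum_{\text{retired }(a,b)}
 \frac{f_a(f_b^TMx)+f_b(f_a^TMx)}{\pi_a},
\end{equation}
and $g_i$ is the stored vector on the side of $x$ whose array is $e_i$. We write
$P_k$ for the orthogonal projector onto the span of $q_1,\dots,q_k$. The $q_i$ are
held as two products of Householder reflectors, one for each side, and these are
used to evaluate $\nrm{(I-P_k)y}$ and to choose $q_{k+1}$.

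\begin{algorithm}[t]
\caption{Bidiagonalization with interleaved elimination}\label{alg.main}
\begin{algorithmic}[1]
\Require Factors $X$, $D$, $Y$, prepared as above.
\Ensure An upper bidiagonal matrix $\wh B$ and matrices $\wh U$, $\wh V$.
\State Take $q_1=e_1$ on the first side, set $f_1=\Store(q_1)$, and push $1$.
\For{$k=1,\dots,N$}
 \State $\mu=1$, \ $y=Mf_k$, \ $\rho=\nrm{(I-P_k)y}$
 \While{the stack has top entries $a<b$, and $\rho<w_a$}\label{li.test}
  \State Pop $a$ and $b$, and retire them with pivot
         $\pi_a=\pi_b=w_a$.\label{li.retire}
  \If{the stack is not empty, with top entry $l$}
   \State $\mu=-\mu w_l/w_a$, \ $f_l=\Purge(f_l)$, \ $y=Mf_l$, \
          $\rho=\nrm{(I-P_k)y}$\label{li.update}
  \EndIf
 \EndWhile
 \If{$k<N$}
  \State Choose $q_{k+1}$ with $(I-P_k)y=\rho q_{k+1}$, and set
         $t_k=\rho/\mu$.\label{li.newq}
  \State If the stack is not empty, set $w_j=\rho$ for its top entry $j$.
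  \State Set $f_{k+1}=\Purge(\Store(q_{k+1}))$ and push $k+1$.\label{li.newf}
 \EndIf
\EndFor
\State $\wh B_{ii}=t_{2i-1}$, \ $\wh B_{i,i+1}=t_{2i}$, \
       $\wh V=[q_1,q_3,\dots,q_{N-1}]$, \ $\wh U=[q_2,q_4,\dots,q_N]$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$y=\Purge(x)$}\label{alg.purge}
\begin{algorithmic}[1]
\Require A stored vector $x$. Each side has a counter $\nu$, initially $1$, that
 is kept between calls.
\State $y=\Project(x)$\label{pu.first}
\State Set $z=\Project(g_\nu)$. While $\mnrm{z}<u^{1/2}d_\nu$, increase $\nu$ by
 one and recompute $z$.\label{pu.counter}
\State If $\mnrm{y}>u^{-2}d_\nu$, evaluate $W^{-T}\wt y$, set to zero its entries
 $i$ with $d_i>u^{-2}d_\nu$, and replace $y$ by $\Store$ of the
 result.\label{pu.cut}
\State Set $\lambda=u^4\mnrm{y}$. Repeat $y'=y$, $y=\Project(y')$ until
 $\mnrm{y}\ge\mnrm{y'}/2$ or $\mnrm{y}\le u\lambda$.\label{pu.loop}
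\State If $\mnrm{y}<\mnrm{y'}/2$, set
 $y=\Project(y+\lambda z/\mnrm{z})$.\label{pu.floor}
\end{algorithmic}
\end{algorithm}

\begin{remark}
In exact arithmetic one application of~\eqref{eq.pass} would do. The remaining
lines of Algorithm~\ref{alg.purge} prevent rounding errors in the entries with
large $d_i$ from dominating $My$. Lines~\ref{pu.counter}, \ref{pu.cut}
and~\ref{pu.floor} make the number of repetitions in line~\ref{pu.loop}
independent of $D$.
\end{remark}

Our analysis rests on the following hypotheses.

\begin{assumption}\label{ass.main}
Let $\kappa=\max\{\kappa_2(X),\kappa_2(Y)\}$ for the original factors.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $X$, $D$ and $Y$ are floating point matrices of rank $n$.
\item Each arithmetic operation and square root has relative error at most $u$.
 In particular, there is no overflow or underflow.\label{it.model}
\item $p_1u\kappa^2\le1$, where $p_1=p_1(m,n)$ is a sufficiently large fixed
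 polynomial.\label{it.small}
\end{enumerate}
\end{assumption}

The next theorem is our main result. Its proof occupies
sections~\ref{sec.proj} and~\ref{sec.backward}.

\begin{theorem}\label{thm.main}
There is a polynomial $p_2=p_2(m,n)$ with the following property. If
Assumption~\ref{ass.main} holds, then Algorithm~\ref{alg.main}, including the
preparation of the factors, terminates after $O(mn^2)$ operations. There are
matrices $U$ and $V$ with orthonormal columns such that
$\nrm{\wh U-U},\nrm{\wh V-V}\le p_2u$ and
\begin{equation}\label{eq.main}
 U\wh BV^T=(I+E_L)\,A\,(I+E_R),\qquad \nrm{E_L},\nrm{E_R}\le p_2u\kappa .
\end{equation}
\end{theorem}

\subsection{Bounding the error of the projection}\label{sec.proj}
We write $\alpha\lesssim\beta$ if $\alpha\le c(m,n)\beta$ for a polynomial $c$
that depends neither on the data, nor on $u$, nor on the stage of the algorithm.
The symbol $\err(\beta)$ stands for a scalar, vector or matrix of norm
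$\lesssim\beta$. From here until the last paragraph of
section~\ref{sec.backward} we use the prepared factors, and we put
\[
 \kappa=\max\{\nrm{X^{-1}},\nrm{Y^{-1}}\}\ge1,\qquad \eps=u\kappa .
\]
This changes $\kappa$ by at most a polynomial factor. By~\ref{it.small}, we may
take $\eps^{1/2}$ and $u^{1/2}\kappa$ to be smaller than the reciprocal of any
fixed polynomial. We do so a fixed number of times, and this determines $p_1$.

The point of stored vectors is that rounding errors in them are small in two
norms at once. The following lemma is proved in Appendix~\ref{app.ops}.

\begin{lemma}\label{lem.ops}
Let $x$, $y$ and $x_j$ be stored vectors.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Store(q)=q+\err(\eps\nrm{q})$.
\item The vectors $x$ and $Mx$ are evaluated with errors $\err(\eps\nrm{x})$ and
 $\err(\eps\mnrm{x})$, respectively.
\item The error in $x^TMy$ is
 $\lesssim\eps\min\{\nrm{x}\mnrm{y},\mnrm{x}\nrm{y}\}$.
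\item The error $\xi$ in a combination $\sum c_jx_j$ of at most $N+1$ terms
 satisfies $\nrm{\xi}\lesssim\eps\sum|c_j|\nrm{x_j}$ and
 $\mnrm{\xi}\lesssim\eps\sum|c_j|\mnrm{x_j}$.
\item There are exactly orthonormal vectors $q_i$, within $\err(u)$ of the
 computed ones, with the following property. If $y$ is the computed $Mx$ in
 Algorithm~\ref{alg.main}, then $\rho=\nrm{(I-P_k)Mx}+\err(\eps\mnrm{x})$. If
 $q_{k+1}$ is chosen from this $y$, then
 $(I-P_k)Mx=\rho q_{k+1}+\err(\eps\mnrm{x})$.\label{it.house}
\end{enumerate}
\end{lemma}

From now on $q_i$ and $P_k$ denote these exact quantities. Let $\Ret$ be the
current set of retired indices, and let $F_\Ret$ have columns $f_i$, $i\in\Ret$.
Let $J$ be the symmetric matrix on $\Ret$ whose only nonzero entries are
$J_{ab}=J_{ba}=\pi_a$ for the retired pairs. Put
\[
 G=F_\Ret^TMF_\Ret=J+R,\qquad \Pi=F_\Ret G^{-1}F_\Ret^TM,\qquad \Gamma=I-\Pi .
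\]
We call $\Ret$ \emph{regular} if its pivots are positive and, for all
$i,j\in\Ret$,
\begin{equation}\label{eq.regular}
 \nrm{f_i}\le5N,\qquad \mnrm{f_i}\le2\pi_i,\qquad
 |R_{ij}|\le\eps^{1/2}\min\{\pi_i,\pi_j\}.
\end{equation}

\begin{lemma}\label{lem.project}
If $\Ret$ is regular, then $G$ is nonsingular, and the projectors $\Pi$ and
$\Gamma$ have operator norms $\lesssim1$ in both $\nrm{\cdot}$ and
$\mnrm{\cdot}$. Moreover, $\Project(x)=\Gamma x+\xi$, where
$\nrm{\xi}\lesssim\eps\nrm{x}$ and $\mnrm{\xi}\lesssim\eps\mnrm{x}$.
\end{lemma}

\begin{proof}
By~\eqref{eq.regular}, $\nrm{J^{-1}R}\le N\eps^{1/2}\le1/2$, and
$\nrm{F_\Ret},\nrm{MF_\Ret J^{-1}}\lesssim1$. The map~\eqref{eq.pass} is
$I-\Pi_0$, where
\[
 \Pi_0=F_\Ret(MF_\Ret J^{-1})^T,\qquad\text{while}\qquad
 \Pi=F_\Ret(I+J^{-1}R)^{-1}(MF_\Ret J^{-1})^T .
\]
Hence $\nrm{\Pi},\nrm{\Pi_0}\lesssim1$ and $\nrm{\Pi-\Pi_0}\lesssim\eps^{1/2}$.
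Each of these three matrices $Z$ satisfies $MZ=Z^TM$, so the same bounds hold in
$\mnrm{\cdot}$. Since $\Gamma\Pi_0=\Pi_0\Gamma=0$, we have
$(I-\Pi_0)^2=\Gamma+(\Pi-\Pi_0)^2$. In exact arithmetic, therefore, two
applications of~\eqref{eq.pass} have the stated error.

The coefficient of $f_j$ in~\eqref{eq.pass} has modulus
$\lesssim\min\{\nrm{x},\mnrm{x}/\pi_j\}$. By Lemma~\ref{lem.ops}(iii), its
rounding error is $\lesssim\eps$ times this minimum. Now~\eqref{eq.regular} and
Lemma~\ref{lem.ops}(iv) show that each application commits a rounding error that
is $\lesssim\eps\nrm{x}$ in the first norm and $\lesssim\eps\mnrm{x}$ in the
second.
\end{proof}

Lemma~\ref{lem.project} is not enough when $\mnrm{\Gamma x}$ is much smaller than
$\mnrm{x}$. For that case we need the last estimate in the next lemma, which is
proved in Appendix~\ref{app.purge}.

\begin{lemma}\label{lem.purge}
Suppose that $\Ret$ is regular at the present call of $\Purge$ and at all earlier
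ones, that fewer than $n$ pairs are retired, and that $\nrm{x}\le5N$. Then the
counter stays at most $n$, line~\ref{pu.loop} of Algorithm~\ref{alg.purge} is
repeated at most $11$ times, and $y=\Purge(x)$ satisfies
\begin{equation}\label{eq.purge}
 \nrm{y-\Gamma x}\lesssim\eps,\qquad
 \mnrm{y-\Gamma x}\lesssim\eps\mnrm{x},\qquad
 \mnrm{\Pi y}\lesssim\eps\mnrm{y}.
\end{equation}
\end{lemma}

For $h\in\Ret$ we have $f_h^TMy=f_h^TM\Pi y$, and $\Pi y=\Pi(y-\Gamma x)$.
Thus~\eqref{eq.purge} implies
\begin{equation}\label{eq.orth}
 |f_h^TMy|\lesssim\eps\min\{\pi_h,\mnrm{y}\},\qquad h\in\Ret .
\end{equation}

\subsection{Bounding the backward error}\label{sec.backward}
In this section $\rho$, $w_j$ and $\pi_j$ are the computed numbers, whereas $\mu$
and $t_k$ are obtained from them in exact arithmetic. Let $T$ be the symmetric
tridiagonal matrix with zero diagonal and off-diagonal entries $t_k$. Stack
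entries alternate between the two sides, and during iteration $k$ the size of the
stack has the parity of $k$. A term that refers to a nonexistent index is omitted
from all formulas.

Suppose that $(a,b)$ is retired in iteration $k$. Let $l$ be the index beneath $a$
on the stack, and let $r=k+1$. With the values of $\mu$ and $w_l$ at the moment of
retirement, define
\[
 \rho_b=\mu t_k,\qquad c_a=\rho_b/\pi_a,\qquad c_b=w_l/\pi_a\le1,
\]
where $\rho_b=0$ if $k=N$. Let $L_0$ be the matrix whose rows $a$ and $b$ are
$e_a^T+c_ae_r^T$ and $e_b^T+c_be_l^T$, for all retired pairs.

\begin{lemma}\label{lem.elim}
If all weights $w_j$ are positive and all indices are eventually retired, then
$T=L_0^TJL_0$.
\end{lemma}

\begin{proof}
We claim that, during iteration $k$, eliminating the retired pairs from $T$
leaves the path formed by the stack followed by $k+1,\dots,N$. The weights along
the stack are the $w_j$, the top is joined to $k+1$ with weight $\mu t_k$, and the
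remaining weights are $t_{k+1},\dots,t_{N-1}$. This holds initially. Eliminating
$(a,b)$ subtracts $\pi_a(xy^T+yx^T)$, where $x=e_a+c_ae_r$ and $y=e_b+c_be_l$.
It removes the edges $la$, $ab$ and $br$, and creates the edge $lr$ with weight
$-c_b\rho_b$. This agrees with the update of $\mu$ in line~\ref{li.update}. At the
end of the iteration $\mu t_k=\rho$, which is the weight given to the top entry.
The claim follows by induction, and the subtracted terms add up to $L_0^TJL_0$.
\end{proof}

Our aim is to show that $F=[f_1,\dots,f_N]$ is close to $QL_0^{-1}$, and that
$MFJ^{-1}$ is close to $QL_0^T$.

\subsubsection{The induction hypothesis}
Consider a call $f_i=\Purge(x)$, where $x$ is $\Store(q_i)$ or the previous
$f_i$. Write
\begin{equation}\label{eq.gamma}
 \Pi x=F_\Ret\gamma,\qquad \gamma=(I+J^{-1}R)^{-1}J^{-1}F_\Ret^TMx .
\end{equation}
Let $L$ start as the identity, and at each such call add $\gamma$ to the rows
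$\Ret$ of its $i$th column. We build $L_0$ alongside, inserting $c_b$ when $f_l$
is purged in line~\ref{li.update} and $c_a$ when $f_r$ is formed in
line~\ref{li.newf}. At intermediate stages $Q$, $F$, $L$ and $L_0$ are restricted
to the indices pushed so far. An off-diagonal entry $(j,i)$ of $L$ or $L_0$ can be
nonzero only if $j$ is retired, and was retired before $i$.

We prove that the following statements hold throughout the computation.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item The entries of $L-L_0$ have modulus at most $\eps^{1/2}$, and those of
 $L_0$ have modulus at most $1+\eps^{1/2}$.\label{h.L}
\item $\nrm{f_i}\le5N$ for every $i$.\label{h.norm}
\item $w_j>0$ and $\mnrm{f_j}\le2w_j$ for every $j$ below the top of the
 stack.\label{h.stack}
\item $\Ret$ is regular.\label{h.reg}
\end{enumerate}
They hold at the start. We assume that they have held so far, derive sharper
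estimates, and deduce that they survive the next step. Each sharper estimate uses
only \ref{h.L}--\ref{h.reg} and estimates that precede it in the text, never an
earlier instance of itself. The one recurrence, \eqref{eq.rec}, is summed
explicitly. The hidden polynomials therefore do not grow as the algorithm
proceeds.

The matrix $L_0-I$ is nilpotent and has at most one nonzero entry in each row.
Each entry of $L_0^{-1}$ is thus zero or, up to sign, a single product of fewer
than $N$ multipliers, and so has modulus at most $2$. By~\ref{h.L},
\[
 \nrm{L_0^{-1}}\le2N,\qquad \nrm{L^{-1}}\le4N .
\]
Retired vectors never change, and each $f_i$ is purged at most $N$ times. Adding
up the errors in the first estimate of~\eqref{eq.purge} gives
\begin{equation}\label{eq.QF}
 Q=FL+\err(\eps),\qquad F=QL^{-1}+\err(\eps).
\end{equation}
In particular, a call of $\Purge$ that preserves~\ref{h.L} also
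preserves~\ref{h.norm}, and it leaves $f_i\ne0$. Note also that $L-I$ and
$L^{-1}-I$ vanish outside the rows in $\Ret$.

\subsubsection{Bounding the vectors on the stack}
Consider a moment at which the test in line~\ref{li.test} is made with a nonempty
stack. Let $\Ret_i$ be the retired set at the time when the current $f_i$ was
formed. For the top entry this is $\Ret$ itself. If $h\in\Ret_i$, then
by~\eqref{eq.QF} the vector $q_h$ is, up to $\err(\eps)$, a combination with
bounded coefficients of vectors $f_j$ with $j\in\Ret_i$. So~\eqref{eq.orth} gives
\begin{equation}\label{eq.old}
 |f_h^TMf_i|\lesssim\eps\min\{\pi_h,\mnrm{f_i}\},\qquad
 |q_h^TMf_i|\lesssim\eps\mnrm{f_i},\qquad h\in\Ret_i .
\end{equation}

Let $j$ be below the top, and let $j^+$ be the index directly above it. The
vector $q_{j^+}$ was chosen from the current $f_j$. By
Lemma~\ref{lem.ops}\ref{it.house} and~\ref{h.stack},
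\begin{equation}\label{eq.new}
 (I-P_{j^+-1})Mf_j=w_jq_{j^+}+\err(\eps w_j).
\end{equation}
A retired index $h$ either belongs to $\Ret_j$ or exceeds $j^+$. In the second
case $\pi_h\ge w_j$, because the weights on the stack are nondecreasing. In both
cases $q_h^TMf_j=\err(\eps w_j)$, by~\eqref{eq.old} or~\eqref{eq.new}.
By~\eqref{eq.QF}, any $f_i$ equals $q_i+\err(\eps)$ plus a combination of the
$q_h$, $h\in\Ret$, with coefficients $\lesssim1$. Together with the first estimate
in~\eqref{eq.old}, this yields
\begin{equation}\label{eq.stack}
 f_i^TMf_j=\begin{cases}
  w_j\delta_{i,j^+}+\err(\eps w_j)&\text{if $i$ is above $j$ on the stack},\\
  \err(\eps\min\{w_j,\pi_i\})&\text{if $i\in\Ret$}.
 \end{cases}
\end{equation}

Now let $b$ be the top entry and $a$ the one beneath it. For $j$ below $b$, the
vector $q_j$ equals $f_j+\err(\eps)$ plus a bounded combination of retired
vectors. Hence~\eqref{eq.old} and~\eqref{eq.stack} give
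\[
 q_j^TMf_b=w_j\delta_{j,a}+\err(\eps w_j)+\err(\eps\mnrm{f_b}).
\]
The case $j=a$ shows that $w_a\le2\mnrm{f_b}$, and we have $w_j\le w_a$. Also
$q_b^TMf_b=0$, since $q_b$ and $f_b$ are on the same side. Every other index up
to $k$ is retired and is covered by~\eqref{eq.old}. We conclude that
\begin{equation}\label{eq.top}
 P_kMf_b=w_aq_a+\err(\eps\mnrm{f_b}),\qquad
 \mnrm{f_b}\le2\max\{w_a,\rho\},
\end{equation}
where the second bound follows from the first and
Lemma~\ref{lem.ops}\ref{it.house}.

\subsubsection{Bounding the errors when a pair is retired}
Suppose that $\rho<w_a$, so that $(a,b)$ is retired. Then $\mnrm{f_a}\le2\pi_a$
by~\ref{h.stack}, and $\mnrm{f_b}\le2\pi_b$ by~\eqref{eq.top}. The new entries of
$G$ are estimated by~\eqref{eq.old} with $i=b$ and by~\eqref{eq.stack} with
$j=a$. Thus all entries of the enlarged matrix $R$ satisfy
\begin{equation}\label{eq.R}
 |R_{ij}|\lesssim\eps\min\{\pi_i,\pi_j\},\qquad\text{and so}\qquad
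 \nrm{J^{-1}R}=\nrm{RJ^{-1}}\lesssim\eps .
\end{equation}
In particular, \ref{h.reg} is preserved.

Next let $x$ be the vector $f_l$ before it is purged in line~\ref{li.update}. We
apply~\eqref{eq.stack} with $j=l$, just before the retirement, and use
$w_l\le\pi_a$. For the enlarged set $\Ret$, entry $i$ of $F_\Ret^TMx-w_le_a$ is
then $\err(\eps\min\{w_l,\pi_i\})$. By~\eqref{eq.gamma} and~\eqref{eq.R},
\begin{equation}\label{eq.gl}
 \gamma=c_be_b+\err(\eps),\qquad
 M\Pi x=(MF_\Ret J^{-1})(I+RJ^{-1})^{-1}F_\Ret^TMx=c_bMf_b+\err(\eps w_l).
\end{equation}
By~\eqref{eq.new}, $(I-P_k)Mx=\err(\eps w_l)$. Since $\mnrm{x}\le2w_l$, the second
estimate in~\eqref{eq.purge} shows that the new $f_l$ satisfies
\begin{equation}\label{eq.fl}
 (I-P_k)Mf_l=-c_b(I-P_k)Mf_b+\err(\eps w_l),\qquad \mnrm{f_l}\lesssim w_l .
\end{equation}

\subsubsection{Bounding the errors when an index is added}
Suppose that the while loop ends with a nonempty stack, with top entry $j$.
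Then~\eqref{eq.top} gives $0<\mnrm{f_j}\le2\rho$. Setting $w_j=\rho$ therefore
preserves~\ref{h.stack}. If $k=N$, then the stack has even size and $\rho=0$ at
every test, so the loop empties the stack. Thus every index is eventually retired.

We now show that each pair $(a,b)$ retired in the current iteration satisfies
\begin{equation}\label{eq.image}
 Mf_a=\pi_a(q_b+c_bq_l)+\err(\eps\pi_a),\qquad
 Mf_b=\pi_a(q_a+c_aq_r)+\err(\eps\pi_a).
\end{equation}
The first formula is the sum of~\eqref{eq.top} and~\eqref{eq.new}, both taken at
the time when $a$ was last on top. For the second, \eqref{eq.top} gives
$P_kMf_b=\pi_aq_a+\err(\eps\pi_a)$. It remains to bound
\[
 s_b=(I-P_k)Mf_b-\rho_bq_r ,
\]
which is zero if $k=N$. Let $k<N$. There are three cases.

If retiring $(a,b)$ empties the stack, then $q_r$ is chosen from $f_b$ and
$\rho_b=\rho$. So $s_b=\err(\eps\pi_b)$ by Lemma~\ref{lem.ops}\ref{it.house}.

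If the while loop ends with $l$ on top, then $q_r$ is chosen from the new $f_l$
and $\rho=-c_b\rho_b$. Lemma~\ref{lem.ops}\ref{it.house} and~\eqref{eq.fl} give
$c_bs_b=\err(\eps w_l)$, where $w_l=c_b\pi_b$ is the old weight. Again
$s_b=\err(\eps\pi_b)$.

Otherwise $l$ is the upper member of the next pair to be retired, and
$\rho_l=-c_b\rho_b$. By~\eqref{eq.fl}, $s_l=-c_bs_b+\err(\eps w_l)$. The pivot
$\pi_l$ is the weight beneath $w_l$ on the stack, so $\pi_l\le w_l$. Dividing by
$w_l=c_b\pi_b$, we obtain
\begin{equation}\label{eq.rec}
 \frac{\nrm{s_b}}{\pi_b}\le\frac{\nrm{s_l}}{\pi_l}+\err(\eps).
\end{equation}
Summing at most $n$ of these inequalities, and ending with one of the first two
cases, proves~\eqref{eq.image}.

The test that retired $(a,b)$ shows that
$\nrm{(I-P_k)Mf_b}\le\pi_a+\err(\eps\pi_a)$. Hence~\eqref{eq.image} implies
\begin{equation}\label{eq.ca}
 |c_a|\le1+\err(\eps).
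\end{equation}
Finally, let $x=\Store(q_{k+1})=q_{k+1}+\err(\eps)$. By~\eqref{eq.image}, which
now holds for all retired pairs, $f_h^TMx=\err(\eps\pi_h)$ for every $h\in\Ret$
other than the upper members $b$ of the pairs retired in iteration $k$. For these,
$f_b^TMx=c_a\pi_a+\err(\eps\pi_a)$. So~\eqref{eq.gamma} and~\eqref{eq.R} give
\begin{equation}\label{eq.gr}
 \gamma=\sum c_ae_a+\err(\eps),
\end{equation}
where the sum is over the pairs retired in iteration $k$.

By~\eqref{eq.gl} and~\eqref{eq.gr}, each call of $\Purge$ changes $L$ and $L_0$ by
the same amount, up to $\err(\eps)$. There are at most $2N$ calls, so
\begin{equation}\label{eq.LL}
 L=L_0+\err(\eps).
\end{equation}
With~\eqref{eq.ca}, this shows that~\ref{h.L} is preserved, and hence so
is~\ref{h.norm}. The induction is complete.

\subsubsection{Completing the proof of Theorem~\ref{thm.main}}
At termination, \eqref{eq.QF}, \eqref{eq.LL} and~\eqref{eq.image} give
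\[
 F=QL_0^{-1}+\err(\eps),\qquad MFJ^{-1}=QL_0^T+\err(\eps).
\]
Define $I+E_1=FL_0Q^T$ and $I+E_2=MFJ^{-1}L_0^{-T}Q^T$, so that
$E_1,E_2=\err(\eps)$. Since $L_0$ couples only indices on the same side, $E_1$ and
$E_2$ map each side into itself. By Lemma~\ref{lem.elim},
\[
 M(I+E_1)=(I+E_2)\,QL_0^TJL_0Q^T=(I+E_2)\,QTQ^T .
\]
The $(2,1)$ block of this identity gives~\eqref{eq.main} for the bidiagonal matrix
$B$ with entries $t_k$. The entries of $\wh B$ have relative errors $\err(u)$.
Rescaling successively along the path, we get $\wh B=D_1BD_2$ with diagonal
$D_1,D_2=I+\err(u)$. These factors are absorbed into $E_L$ and $E_R$.

The algorithm calls $\Purge$ at most $2N$ times, and the two counters are
increased at most $N$ times in all. By Lemma~\ref{lem.purge} there are therefore
$O(n)$ calls of $\Project$. Each costs $O(n^2)$ operations, as does each of the
$O(n)$ other matrix--vector operations.

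It remains to account for the preparation, which costs $O(mn^2)$ operations. The
computed triangular factor of the original $X$ is the exact one of a matrix
$X+\delta X=(I+\delta X\,X^\dagger)X$ with
$\nrm{\delta X}\lesssim u\nrm{X}$~\cite[Thm.~19.4]{high02}. The same holds for
$Y$. Rounding errors in the scaling can be included in $\delta X$ and $\delta Y$.
These are multiplicative perturbations of $A$ of size $\lesssim u\kappa$. Applying
the orthogonal factors to $\wh U$ and $\wh V$ adds errors $\err(u)$. \qed

\section{Accuracy of the singular vectors and eigenvectors}\label{sec.vectors}
We now convert~\eqref{eq.main} into forward error bounds. Write $u_k(A)$ for the
$k$th left singular vector. We use the following perturbation result of Eisenstat
and Ipsen~\cite[Thms.~3.1 and~3.3]{eiip95}, with the constant derived
in~\cite[App.~B]{ztw26b}.

\begin{theorem}\label{thm.ei}
Let $A$ have full column rank, and let $\wh A=(I+E_L)A(I+E_R)$ with
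$\nrm{E_L},\nrm{E_R}\le\eta<1/6$. Then
$|\sigma_k(\wh A)-\sigma_k(A)|\le3\eta\,\sigma_k(A)$. If $\sigma_k(A)$ is simple,
then
\[
 \sin\angle\big(v_k(A),v_k(\wh A)\big)\le\frac{20\sqrt2\,\eta}{\rg(A,k)},
\]
and the same bound holds for the left singular vectors.
\end{theorem}

The additional condition in~\cite{ztw26b}, that $\eta$ be at most a sixth of the
relative gap, can be dropped because otherwise the bound exceeds $1$.

The results below concern the exact SVD of the computed matrix $\wh B$. The
bidiagonal solvers analyzed in~\cite{ddlt91,deka90} add errors of the same form,
without a condition number. In each result $p$ is a suitable polynomial
in the dimensions, \ref{it.model} is assumed, and the bounds for vectors apply to
simple singular values or eigenvalues.

\subsection{Singular values and singular vectors}

\begin{corollary}\label{cor.svd}
Let $A=XDY^T$ satisfy Assumption~\ref{ass.main}. Then
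\[
 \frac{|\sigma_k(\wh B)-\sigma_k(A)|}{\sigma_k(A)}\le p\,u\kappa,\qquad
 \sin\angle\big(v_k(A),\wh Vv_k(\wh B)\big)\le\frac{p\,u\kappa}{\rg(A,k)},
\]
and the second bound also holds for $\sin\angle(u_k(A),\wh Uu_k(\wh B))$. If $A$
is given by its entries and $p\,u\,\kappa_2^D(A)^2\le1$, then these bounds hold
with $\kappa=\kappa_2^D(A)$, on taking $Y=I$ and letting $D$ hold the column norms
of $A$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.ei} to~\eqref{eq.main}. Replacing $U$ and $V$ by $\wh U$
and $\wh V$ changes the sines by $\err(u)$, and $\rg(A,k)\le1$. For the last
statement, rounding the entries of $X=AD^{-1}$ is a multiplicative perturbation of
$A$ of size $\lesssim u\kappa_2^D(A)$.
\end{proof}

\begin{remark}
If $u\kappa_2^D(A)$ is small but $u\kappa_2^D(A)^2$ is not, one can begin with QR
factorization with column pivoting, at the price of a multiplicative error
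$\lesssim u\kappa_2^D(A)$. This gives factors $X$ with orthonormal columns and $Y$
unit triangular, up to permutation, with $\kappa_2(Y)$ bounded in terms of $n$
alone. Hypothesis~\ref{it.small} then concerns only $\kappa_2(Y)$.
Corollary~\ref{cor.svd} can likewise be combined with the accurate rank-revealing
decompositions of structured matrices in~\cite{dges99}.
\end{remark}

The mixed-precision algorithm of~\cite{ztw26a,ztw26b} forms $\wt A=A\wt V$ at a
high precision $u_h$, for a nearly orthogonal preconditioner $\wt V$, and rounds
the result to a matrix $\wt A_{\mathrm{comp}}$ at precision $u$. Its Jacobi stage
can be replaced by our reduction.

\begin{corollary}\label{cor.mixed}
Let $A$ have full column rank. Suppose that $\nrm{\wt V^T\wt V-I}\le p_0u$ for a
fixed polynomial $p_0$, that $u_h\kappa_2(A)\le u$, and that
$p\,u\,\kappa_2^D(\wt A)^2\le1$. Apply Algorithm~\ref{alg.main} to
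$\wt A_{\mathrm{comp}}$, factored as in Corollary~\ref{cor.svd}. Then the bounds
of that corollary hold for $A$, with $\kappa=\kappa_2^D(\wt A)$ and with
$\wt V\wh V$ in place of $\wh V$.
\end{corollary}

\begin{proof}
The error in the high precision product is $\err(u_h\nrm{A})$, and the final
rounding perturbs each column by a relative amount $u$. Hence
$\wt A_{\mathrm{comp}}=(I+E)\wt A$, where
$\nrm{E}\lesssim u_h\kappa_2(A)+u\kappa_2^D(\wt A)\lesssim u\kappa_2^D(\wt A)$. In
particular $\kappa_2^D(\wt A_{\mathrm{comp}})\lesssim\kappa_2^D(\wt A)$. By the
polar decomposition, $\wt V=(I+\Theta)Z$ with $Z$ orthogonal and $\Theta=\err(u)$.
Theorem~\ref{thm.main} gives
\[
 U\wh B(ZV)^T=(I+E_L)(I+E)\,A\,(I+\Theta)(I+ZE_RZ^T),
\]
and $\wt V\wh V=ZV+\err(u)$. Now apply Theorem~\ref{thm.ei}.
\end{proof}

\subsection{Eigenvalues and eigenvectors}
For a symmetric positive definite $H\in\R^{n\times n}$, let $\kappa_2^S(H)$ be the
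condition number of $H$ after symmetric scaling to unit diagonal. The eigenvalues
$\lambda_k(H)$ and eigenvectors $v_k(H)$ coincide with the singular values and
vectors of $H$.

\begin{corollary}\label{cor.eig}
Suppose that $p\,u\,\kappa_2^S(H)\le1$. Then the Cholesky factorization of $H$
succeeds. If Algorithm~\ref{alg.main} is applied to the computed upper triangular
factor, factored as in Corollary~\ref{cor.svd}, then
\[
 \frac{|\sigma_k(\wh B)^2-\lambda_k(H)|}{\lambda_k(H)}\le p\,u\,\kappa_2^S(H),
 \qquad
 \sin\angle\big(v_k(H),\wh Vv_k(\wh B)\big)\le
 \frac{p\,u\,\kappa_2^S(H)}{\rg(H,k)} .
\]
\end{corollary}

\begin{proof}
By~\cite[Thms.~10.5 and~10.7]{high02}, the factorization succeeds and the computed
factor $C$ satisfies $C^TC=H+\delta H$ with
$|\delta h_{ij}|\lesssim u(h_{ii}h_{jj})^{1/2}$. Hence
$H^{-1/2}C^TCH^{-1/2}=I+\err(u\kappa_2^S(H))$. It follows that
$C=Z(I+\Theta)H^{1/2}$, with $Z$ orthogonal and $\Theta=\err(u\kappa_2^S(H))$, and
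that $\kappa_2^D(C)^2\lesssim\kappa_2^S(H)$. So Theorem~\ref{thm.main} applies,
and $Z^TU\wh BV^T$ is a multiplicative perturbation of $H^{1/2}$ of size
$\lesssim u\kappa_2^S(H)$. Theorem~\ref{thm.ei} finishes the proof, since
$\min\{1,|1-x^2|\}\le3\min\{1,|1-x|\}$ for $x>0$ implies
$\rg(H,k)\le3\rg(H^{1/2},k)$.
\end{proof}

Thus $H$ can be reduced to tridiagonal form in $O(n^3)$ operations while keeping
the accuracy associated with the two-sided Jacobi algorithm. The tridiagonal
matrix $\wh B^T\wh B$ must be held in factored form, since rounding its entries
may destroy its small eigenvalues.

\section{An example for Householder bidiagonalization}\label{sec.example}
Pivoted QR factorization followed by Householder bidiagonalization is simpler than
Algorithm~\ref{alg.main} and is very accurate in the experiments
of~\cite{drma17}. We show that, when the triangular factor itself is
bidiagonalized, the model~\ref{it.model} does not allow a worst-case bound of the
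form~\eqref{eq.jacobi}. Consider
\[
 A_\delta=\begin{bmatrix}
  2&\delta^3&\delta^2&\delta^2\\ 0&1&0&0\\ 0&0&2\delta&0\\ 0&0&0&\delta
 \end{bmatrix},\qquad 0<\delta<1/2 .
\]
QR factorization with column pivoting leaves $A_\delta$ unchanged up to signs.
Both $\kappa_2^D(A_\delta)$ and $\kappa_2^D(A_\delta^T)$ tend to $1$ as
$\delta\to0$.

\begin{proposition}
Fix $u>0$. Suppose that Householder bidiagonalization is applied to $A_\delta$.
A single rounding error of relative size $u$, with all other operations exact, can
produce a bidiagonal matrix $\wh B$ such that
$\max_k\sigma_k(\wh B)/\sigma_k(A_\delta)\to\infty$ as $\delta\to0$.
\end{proposition}

\begin{proof}
Let $A_2=\diag(1,2\delta,\delta)$ and $z=(\delta,1,1)^T$, so that
$A_2z=\delta(1,2,1)^T$. The first right reflector and the second left reflector
act on the last three coordinates through symmetric matrices $H_R$ and $H_L$ with
\[
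 H_Re_1=\pm z/\nrm{z},\qquad H_Le_1=\pm(1,2,1)^T/\sqrt6 .
\]
The matrix $H_LA_2H_R$ has first column $\alpha e_1$, where
$|\alpha|=\nrm{A_2z}/\nrm{z}=\sqrt3\,\delta+O(\delta^3)$. Since
$A_2=e_1e_1^T+O(\delta)$, its trailing $2\times2$ block is
\[
 C=\pm\frac1{\sqrt{12}}\begin{bmatrix}2&2\\1&1\end{bmatrix}+O(\delta).
\]
From $|\alpha\det C|=\det A_2=2\delta^2$ we get $\det C=O(\delta)$. Let the
operation that forms $c_{22}$ return $c_{22}(1+u)$. Then the determinant of the
block becomes $\det C+uc_{11}c_{22}=u/6+O(\delta)$. The remaining reflectors
preserve the modulus of the determinant of the whole matrix. Thus
$|\det\wh B|/|\det A_\delta|\to\infty$, and this ratio is the product of the four
ratios $\sigma_k(\wh B)/\sigma_k(A_\delta)$.
\end{proof}

In contrast, Corollary~\ref{cor.svd} shows that for sufficiently small $u$ the
bidiagonal matrix from Algorithm~\ref{alg.main} gives all four singular values
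with relative error $O(u)$, uniformly as $\delta\to0$.

\section{Conclusion}\label{sec.conclusion}
A matrix $A=XDY^T$ whose outer factors have condition numbers at most $\kappa$ can
be reduced to bidiagonal form in $O(mn^2)$ operations at working precision, with a
multiplicative backward error proportional to $u\kappa$, provided that $u\kappa^2$
is sufficiently small. In this range, small relative errors in the singular values
and relative gap bounds for the singular vectors do not require a Jacobi
iteration. The same is true for positive definite eigenproblems and for the
mixed-precision scheme of~\cite{ztw26b}, under the corresponding hypotheses.

Algorithm~\ref{alg.main} consists of matrix--vector operations, and its safeguards
were chosen to keep the proof short. Whether a blocked version can compete in
speed with preconditioned Jacobi algorithms remains to be investigated.

\appendix
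\section{Rounding errors in the elementary operations}\label{app.ops}

\begin{proof}[Proof of Lemma~\ref{lem.ops}]
Since $\nrm{W}\le1$ and $\nrm{W^{-1}}\le\kappa$, every vector $x$ and its array
$\wt x=W^Tx$ satisfy
\begin{equation}\label{eq.equiv}
 \nrm{\wt x}\le\nrm{x}\le\kappa\nrm{\wt x},\qquad
 \mnrm{x}\le\nrm{\Delta\wt x}\le\kappa\mnrm{x}.
\end{equation}
We combine this with the standard bounds for inner products and triangular
systems~\cite[Chaps.~3 and~8]{high02}. The array $W^Tq$ is computed with error
$\err(u\nrm{q})$, which gives (i). Solving $W^Tx=\wt x$ has backward error
$\err(u)$, and $W(\Delta\wt x)$ is computed with error
$\err(u\nrm{\Delta\wt x})$. This gives (ii). The error in $\wt x^T\Delta\wt y$ is
$\lesssim u|\wt x|^T\Delta|\wt y|$, and the Cauchy--Schwarz inequality, used in
both possible ways, gives (iii). For (iv), each entry of $\wt\xi$ is $\lesssim u$
times the corresponding entry of $\sum|c_j||\wt x_j|$. This property is preserved
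under multiplication by $\Delta$, so~\eqref{eq.equiv} gives both bounds.

For (v), let the $q_i$ on each side be the leading columns, with suitable signs,
of the product of the exact reflectors determined by the computed data. Applying
these reflectors to $y$ in floating point arithmetic gives the exact result for
$y+\err(u\nrm{y})$~\cite[Lems.~19.1--19.3]{high02}. The number $\rho$ is the
computed norm of the trailing part of that result, and is $0$ if this part is
empty. The next reflector maps the trailing part to a multiple of $e_1$, and is
the identity if the part vanishes. Together with (ii), this proves (v).
\end{proof}

\section{Proof of Lemma~\ref{lem.purge}}\label{app.purge}

\begin{proof}
Line numbers refer to Algorithm~\ref{alg.purge}. By Lemma~\ref{lem.ops}(ii), the
norms in its tests are computed with relative errors $\err(\eps)$.
By~\eqref{eq.equiv}, $\nrm{g_i}\le\kappa$ and $\mnrm{g_i}\le d_i$.

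\emph{The counter.} Each $i<\nu$ was passed over in line~\ref{pu.counter} during
this call or an earlier one, when the projector was $\Gamma'$, say. By
Lemma~\ref{lem.project} and $\eps\le u^{1/2}$, we have
$\mnrm{\Gamma'g_i}\lesssim u^{1/2}d_i$. The retired set only grows, so
$\Gamma=\Gamma\Gamma'$ and $\mnrm{\Gamma g_i}\lesssim u^{1/2}d_i$. For $i\ge\nu$
we have $\mnrm{\Gamma g_i}\lesssim d_\nu$. If $v=\Gamma v$ is on the side of $x$,
then $v=\sum_i\wt v_i\Gamma g_i$, and~\eqref{eq.equiv} gives
\[
 \mnrm{v}\lesssim u^{1/2}\sum_{i<\nu}d_i|\wt v_i|+d_\nu\nrm{\wt v}
 \lesssim u^{1/2}\kappa\mnrm{v}+d_\nu\nrm{v}.
\]
The first term can be absorbed into the left-hand side. If all $n$ indices were
passed over, the second term would be absent and every such $v$ would vanish. This
is impossible, because the rank of $\Pi$ on this side is the number of retired
pairs, which is less than $n$. So line~\ref{pu.counter} ends with $\nu\le n$.
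Writing $d=d_\nu$ and taking $v=\Gamma x$, we obtain
\begin{equation}\label{eq.z}
 \mnrm{\Gamma x}\lesssim d .
\end{equation}
The accepted vector $z$ satisfies, by Lemma~\ref{lem.project},
\begin{equation}\label{eq.z2}
 \mnrm{z}\ge u^{1/2}d/2,\qquad \nrm{z}\lesssim\kappa,\qquad
 \mnrm{\Pi z}\lesssim\eps d\lesssim u^{1/2}\kappa\mnrm{z}.
\end{equation}

\emph{The truncation.} Let $y_0$ be the value of $y$ after line~\ref{pu.cut}. We
claim that
\begin{equation}\label{eq.y0}
 \nrm{y_0-\Gamma x}\lesssim\eps,\qquad
 \mnrm{y_0-\Gamma x}\lesssim\eps\mnrm{x},\qquad
 \mnrm{y_0}\lesssim u^{-2}d .
\end{equation}
If the test in that line fails, this follows from Lemma~\ref{lem.project}. Suppose
that it succeeds. The vector $y$ from line~\ref{pu.first} then satisfies
$u^{-2}d\lesssim\mnrm{y}\lesssim d+\eps\mnrm{x}$, by~\eqref{eq.z}. Hence
\begin{equation}\label{eq.dsmall}
 u^{-2}d\lesssim\eps\mnrm{x}.
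\end{equation}
Let $1,\dots,i$ be the entries that are set to zero, and let $v=\Gamma x$. If
$i\ge1$, then because $W^T$ is lower triangular,
\[
 \nrm{v_{1:i}}\le\kappa\nrm{\wt v_{1:i}}\le\kappa^2\mnrm{v}/d_i
 \lesssim\kappa^2u^2\le\eps .
\]
With Lemma~\ref{lem.ops}(i) and (ii), this gives the first estimate
in~\eqref{eq.y0}. Again by triangularity, the first $i$ entries of the array of
$y_0$ are exactly zero. So $\mnrm{y_0}\le\nrm{\Delta\wt y_0}\lesssim u^{-2}d$,
which is the third estimate. The second follows from the third,
\eqref{eq.z} and~\eqref{eq.dsmall}.

\emph{The repeated projection.} Let $y_1,y_2,\dots$ be the iterates in
line~\ref{pu.loop}. By Lemma~\ref{lem.project},
\begin{equation}\label{eq.Piy}
 \mnrm{\Pi y_j}\lesssim\eps\mnrm{y_{j-1}},\qquad j\ge1 .
\end{equation}
Suppose that $y_{j+1}$ fails the first stopping test, where $j\ge1$. Then
$\mnrm{y_{j+1}}\le0.6\mnrm{y_j}$. Since $y_{j+1}$ differs from $y_j-\Pi y_j$ by
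$\lesssim\eps\mnrm{y_j}$ in the norm $\mnrm{\cdot}$, it follows that
$\mnrm{\Pi y_j}\ge\mnrm{y_j}/3$. By~\eqref{eq.Piy} and~\ref{it.small},
$\mnrm{y_j}\le u^{1/2}\mnrm{y_{j-1}}$. If $y_1,\dots,y_{11}$ all fail the first
test, then $\mnrm{y_{11}}\le0.6u^5\mnrm{y_0}$, so $y_{11}$ passes the second.
There are therefore at most $11$ repetitions. By Lemma~\ref{lem.project} and
$\Gamma^2=\Gamma$, the last iterate $y$ still satisfies the first two estimates
in~\eqref{eq.purge}. If it passes the first test, then~\eqref{eq.Piy} gives the
third estimate as well.

\emph{The final correction.} Otherwise $\lambda>0$ and $\mnrm{y}\le2u\lambda$, and
line~\ref{pu.floor} adds the vector $h=\lambda z/\mnrm{z}$. By~\eqref{eq.z2}
and~\eqref{eq.y0},
\[
 \mnrm{h}=\lambda\lesssim u^4\mnrm{x},\qquad
 \nrm{h}\lesssim\frac{u^2d\,\kappa}{u^{1/2}d}\le\eps .
\]
So adding $h$ and projecting once more preserves the first two estimates
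in~\eqref{eq.purge}. Moreover,
$\mnrm{\Pi(y+h)}\lesssim(u+u^{1/2}\kappa)\lambda$, and therefore
$\mnrm{\Gamma(y+h)}\ge\lambda/2$. By Lemmas~\ref{lem.ops}(iv)
and~\ref{lem.project}, the output $y''$ differs from $\Gamma(y+h)$ by
$\lesssim\eps\lambda$ in the norm $\mnrm{\cdot}$. Hence $\mnrm{y''}\ge\lambda/4$
and $\mnrm{\Pi y''}\lesssim\eps\lambda$, which is the third estimate
in~\eqref{eq.purge}.
\end{proof}

\end{document}
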